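# Disentangling Entangled Actions: Polynomial-Time Discovery of Compact Symmetry Groups up to Their Centre

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry-based disentanglement identifies the factors of variation of an environment with the direct factors of a group. The existing guarantee for discovering these factors by interaction needs a finite, fully observed environment, a record of every transition, and actions that each move a single factor. We treat compact connected groups whose simple factors have bounded dimension, with reversible actions that may all move every factor. We first show that disentangled actions can be manufactured blindly, as random action sequences chosen before anything is observed. We then give an algorithm that recovers, modulo the centre of the group, the number of factors, their types and the effect of each action on each of them. It uses one trajectory, tolerates noisy and partial observations, and runs in time polynomial in the number of factors. Finally, we prove that the centre is a real obstruction: worlds made of many copies of a group can be learned in polynomially many steps if and only if that group has trivial centre.

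## 1 Introduction

A representation is disentangled when separate parts of it follow separate factors of variation. Observations alone do not single out such a representation (Locatello et al., 2019). Higgins et al. (2018) defined the factors through a direct product decomposition of a symmetry group, and Caselles-Dupré et al. (2019) showed that an agent must act in order to learn them. Most methods in this line of work are given the decomposition, or part of it, in advance.

Dang-Nhu, Annabi and Argentieri (2026) proved that an agent can discover the decomposition of a finite world. Their main hypothesis is that each action moves only one factor, so that the agent's controls are already disentangled. They find experimentally that other methods degrade without this hypothesis, and they note that their discovery step does not apply to continuous groups. Their guarantee also uses all transitions, whose number is exponential in the number of factors.

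We ask whether an agent can find the factors, at polynomial cost, when nothing it does or sees is disentangled. Consider $K$ rigid bodies in a closed box. The agent has two reversible controls, each of which turns every body through a different unknown rotation. Its only sensor is a noisy light meter whose reading is an unknown function of all the orientations. We show that this agent can count the bodies and learn how each control turns each of them, in time polynomial in $K$.

The paper makes three contributions.

- We construct random action sequences, independent of the environment, that each move essentially one factor and together realize every motion of every factor (Theorem 1).
- We recover the group modulo its centre, with its decomposition and the action representation, in polynomial time (Theorem 2).
- We prove an exponential lower bound for every nontrivial centre, even with noiseless injective observations and a single entangled action (Theorem 3).

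## 2 Preliminaries

A group $G$ acts on a set $\mathcal W$ of world states. We use the following form of the definition of Higgins et al. (2018).

**Definition 1.** Let $G=G_1\times\dots\times G_K$. An injective map $f=(f_1,\dots,f_K):\mathcal W\to\mathcal Z_1\oplus\dots\oplus\mathcal Z_K$ is a *linear symmetry-based disentangled* (LSBD) representation if there are linear representations $\rho_k$ of $G_k$ on $\mathcal Z_k$ with $f_k(g\cdot w)=\rho_k(g_k)f_k(w)$ for all $g,w,k$.

**Groups.** From now on $G$ is a compact connected Lie group with centre $Z(G)$. By the structure theory of such groups,
$$\bar G:=G/Z(G)=S_1\times\dots\times S_K,\qquad \mathfrak g=\mathfrak z\oplus\mathfrak s_1\oplus\dots\oplus\mathfrak s_K,$$
where each $S_k$ is a compact connected simple group with trivial centre and Lie algebra $\mathfrak s_k$. The factors $S_k$ are unique.

We fix a bound $q$ on their dimensions and let $\mathcal S$ be the finite list of such simple groups of dimension at most $q$, up to isomorphism. For $q=3$ it contains only $SO(3)$. Unless stated otherwise, constants $C,c>0$ and the polynomials denoted by $\mathrm{poly}$ depend only on $q$.

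Each simple group carries the bi-invariant distance $d$ of its Killing form, so that isomorphisms are isometries. On products and tuples we use the maximum of the distances. We write $|g|=d(g,e)$. Integrals are taken against Haar probability measure.

**Interaction.** The agent starts at $w_0$ and is never reset. It has $m$ actions, which are unknown elements of $G$, and their inverses. In state $w$ it receives an observation $o\in[0,1]^D$ whose conditional mean given the past is $b(w)$. The function $b$ is unknown.

Let $a\in\bar G^m$ be the tuple of actions modulo the centre, and let $a^{(k)}\in S_k^m$ be its $k$-th component. A *word* $u$ is a sequence of actions and inverse actions, and $u(a)$ is its value in $\bar G$. In a *random word of length $T$*, each of the $T$ letters is independently idle with probability $1/2$ and otherwise uniform among the $2m$ choices.

**Definition 2.** A tuple in a compact group is *generating* if it generates a dense subgroup. It is *$\gamma$-generating* if every tuple at distance less than $\gamma$ from it is generating.

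## 3 Related Work

The methods of Caselles-Dupré et al. (2019), Quessard et al. (2020), Tonnaer et al. (2022) and Keurti et al. (2023) prescribe or encourage a block structure for the action matrices. The closest result to ours is that of Dang-Nhu et al. (2026). Besides disentangled actions, it assumes a finite state space, injective observations, all transitions, and a short relation between any two actions of the same factor. We make none of these assumptions. We do need inverse actions and a connected group, so our theorem does not contain theirs. Soleymani et al. (2026) discover an invariance subgroup in polynomial time, inside a known finite group whose action on the data can be evaluated.

For finite groups, commutators are a classical way to isolate a factor of a product of simple groups (Babai and Seress, 1992; Babai and Beals, 1999), and Wilson (2010) decomposes permutation groups in polynomial time. These methods know the group elements or test them for equality, and our agent can do neither.

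Our construction starts from the almost laws of Thom (2013), which are nontrivial words whose values are always near the identity. Shaping a response by polynomial approximation is an idea from ensemble control (Li and Khaneja, 2009), where the form of the dynamics is known. Words acting on unknown unitaries of fixed dimension are also studied in arXiv:2612.28531 and arXiv:2612.33389. Varjú (2013) proves fast mixing on a fixed semisimple group, whereas we need a bound polynomial in the number of factors. Our lower bound adapts the collision arguments of Simon (1997) and Shoup (1997) to Lipschitz observations.

## 4 Methods

The method has three steps.

1. Without observing anything, we build words that act as disentangled actions.
2. We use these words as probes to identify the factors one at a time.
3. We assemble the factors into an LSBD representation.

### 4.1 Assumptions

The parameters $\gamma,\kappa,\varepsilon,\delta$ lie in $(0,1]$, and $L\ge1$.

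**Assumption 1.** Each $a^{(k)}$ is $\gamma$-generating in $S_k$, and for $j\neq k$ the tuple $(a^{(j)},a^{(k)})$ is $\gamma$-generating in $S_j\times S_k$.

This says that each factor can be fully moved and that no two factors move in lockstep. It holds for some $\gamma>0$ whenever the actions generate a dense subgroup of $G$. Two Haar-random actions satisfy it with $\gamma=c\delta/K^2$, with probability at least $1-\delta$. Both statements follow from Lemma 1 in Appendix A.

**Assumption 2.** For all $w\in\mathcal W$ and $X=\sum_kX_k$ with $X_k\in\mathfrak s_k$,
$$\|b(\exp(X)\cdot w)-b(w)\|_\infty\le L\max_k|X_k|.$$
Moreover, for each $k$ some $g\in\exp\mathfrak s_k$ satisfies $\|b(g\cdot w_0)-b(w_0)\|_\infty\ge\kappa$.

Thus the sensor is Lipschitz, and moving one factor alone from the initial state can change its mean reading. The sensor may mix the factors arbitrarily, and it may consist of one noisy bit.

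The agent is given $q,\gamma,L,\kappa$ and an upper bound on the number of factors. In complexity bounds, $K$ stands for this upper bound.

### 4.2 (Step 1) Build disentangled actions

**Theorem 1.** *In time $\mathrm{poly}(m,K,1/\gamma,1/\varepsilon,1/\delta)$, and without access to the environment, one can write down a random set $P$ of words with the following property. For every tuple $a$ satisfying Assumption 1, with probability at least $1-\delta$:*

1. *for every $x\in P$, the element $x(a)$ is within $\varepsilon$ of one of the subgroups $S_k\subset\bar G$;*
2. *every element of every $S_k$ is within $\varepsilon$ of $x(a)$ for some $x\in P$.*

The proof is in Appendices B and C. It rests on a fixed word, the *gate*, which takes one small input and several random ones. In each factor, the gate almost exactly halves the small input with probability close to $1/2$, and almost erases it with probability close to $1/2$. Two different factors behave nearly independently. After $n$ gates, a given factor survives with probability at least a constant times $0.45^n$, while a given pair survives with probability at most $0.4^n$. For $n$ logarithmic in $K$, polynomially many trials therefore isolate every factor and never let two through.

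### 4.3 (Step 2) Recover the group structure

The agent repeats one experiment. It takes a probe $x\in P$ and a random word $u$, executes the commutator $[u,x]=uxu^{-1}x^{-1}$, records the observation, and undoes the commutator. If the probe lies in $S_k$, the mean reading depends only on the $k$-th component of $u(a)$.

A *candidate* is a group $S\in\mathcal S$ with a tuple $\alpha\in S^m$, proposed as a description of one factor. The agent accepts a robustly generating candidate when its readings are correlated with a function of $u(\alpha)$. A true factor produces such a correlation. For a candidate far from all true factors, $u(\alpha)$ is nearly independent of the whole of $u(a)$, so there is none.

**Theorem 2.** *Under Assumptions 1 and 2, there is an algorithm that follows a single trajectory of*
$$\mathrm{poly}(m,K,L,1/\gamma,1/\kappa,1/\varepsilon,1/\delta,\log 2D)$$
*steps, all chosen in advance, and succeeds with probability at least $1-\delta$ in the following sense. It outputs exactly one candidate $(\hat S_k,\hat a^{(k)})$ per factor, and after renumbering there are isomorphisms $\sigma_k:S_k\to\hat S_k$ with*
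$$d\big(\sigma_k(a^{(k)}),\hat a^{(k)}\big)\le\varepsilon\quad\text{for all }k.$$
*Its running time is polynomial in the same parameters and $D$.*

Time is measured in real arithmetic operations, with finitely many objects depending only on $q$ built into the algorithm. The full algorithm and its proof are in Appendix D.

### 4.4 (Step 3) Compute a disentangled representation

The agent keeps one matrix per factor, initially the identity. On taking action $i$, it multiplies the $k$-th matrix on the left by the adjoint matrix $\operatorname{Ad}\hat a^{(k)}_i$. It uses the inverse matrix for an inverse action. Let $z_t$ be the resulting code at time $t$.

**Corollary 1.** *Suppose that $Z(G)$ is trivial and that $G$ acts freely and transitively. When the algorithm of Theorem 2 succeeds, there is an LSBD representation $f$ such that, along every trajectory, each block of $z_t$ is within $t\varepsilon$ of that of $f(w_t)$ in operator norm.*

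*Proof.* Set $f(g\cdot w_0)=(\operatorname{Ad}\sigma_k(g_k))_k$. This map is injective, and $S_k$ acts on its $k$-th block by left multiplication. The matrices are orthogonal and $\operatorname{Ad}$ is $1$-Lipschitz, so each step adds an error of at most $\varepsilon$. ∎

The code is computed from the action history, which is why $b$ need not be injective. When $b$ is injective, the agent can label its own observations with $z_t$, and fitting an encoder becomes a supervised problem.

## 5 Results on the Centre

### 5.1 An exponential lower bound

Theorem 2 does not recover the central part of an action. The next result shows that no efficient method can do so in general.

Let $S$ be any compact connected Lie group with nontrivial centre, and choose a central element $\zeta$ of prime order $p$. Fix a bi-invariant Riemannian metric on $S$ and a finite generating tuple. Let $G=\mathcal W=S^K$ and $w_0=e$. The *ordinary actions* apply one of the generators to one coordinate, and they are known to the agent. There is one more action,
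$$\zeta^v=(\zeta^{v_1},\dots,\zeta^{v_K}),$$
where $v$ is uniform in $\mathbb F_p^K$.

**Theorem 3.** *There is a random map $b:\mathcal W\to[0,1]^D$, independent of $v$, with $D=O(K^2)$, such that:*

1. *$b$ is always injective and Lipschitz, and Assumptions 1 and 2 hold, with all constants depending only on $S$ and the fixed choices above;*
2. *any adaptive agent that takes $N$ steps and observes $b$ without noise finds $v$ with probability at most $(N+1)^2/p^K$.*

The proof is in Appendix E.

### 5.2 A dichotomy

Call a compact connected Lie group $S$ *learnable* if the following holds for each fixed $\varepsilon>0$. Consider worlds with group $S^K$ that satisfy Assumptions 1 and 2 with $m,D,L,1/\gamma,1/\kappa$ polynomial in $K$. Then polynomially many steps suffice to output, with probability at least $2/3$, the actions within $\varepsilon$, up to an isometric automorphism of $S^K$.

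**Corollary 2.** *A compact connected Lie group is learnable if and only if its centre is trivial.*

One direction is Theorem 2, and the other is deduced from Theorem 3 in Appendix E. In particular, $SO(3)$ is learnable, while $SO(2)$ and $SU(2)$ are not. Many planar rotations are exponentially harder to learn than many spatial rotations.

## 6 Alternative Representation Learning Paradigms

Causal representation learning obtains identifiability from interventions on single variables or from sparse mechanisms (Brehmer et al., 2022; Lachapelle et al., 2022). Theorem 1 shows that, for semisimple symmetries, sparse interventions can be produced from dense ones.

Predictive approaches model a system through a family of observable tests (Rivest and Schapire, 1994; Littman et al., 2001). Their size depends on the number of distinct or linearly independent tests, which can be infinite for a Lipschitz sensor. Misra et al. (2021) learn exponentially many latent states under a factored emission model. We need no factorization of the sensor, and we rely on the group structure of the dynamics instead.

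## 7 Conclusion

For compact connected groups with simple factors of bounded dimension, an agent can discover the decomposition and the action representation modulo the centre in polynomial time, however entangled its actions are. Central factors can force exponential cost. This gives a reason why prior assumptions on the actions matter for the abelian groups common in benchmarks.

The result is a complexity theorem and is not yet a practical method. The degrees of our polynomials depend on $q$ and are very large. We also assume exact inverse actions, and we do not treat disconnected groups. Lifting these restrictions remains open.

## A Mathematical Background

Bi-invariance gives $d(gh,g'h')\le d(g,g')+d(h,h')$. A word of length $T$ is therefore a $T$-Lipschitz function of the tuple. We use the following known results.

**(F1) Almost laws** (Thom, 2013, Corollary 1.2). For every $n$ and $\eta>0$ there is a nontrivial element $\omega$ of the free group on two letters with $\|\omega(U,V)-I\|\le\eta$ for all $U,V\in U(n)$.

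Each $S\in\mathcal S$ embeds in $U(q)$ through $\operatorname{Ad}$, so a single word can be made uniformly small on all of $\mathcal S$. It is nonconstant on each $S\times S$, because $S$ contains a free subgroup of rank two.

**(F2) Generating pairs** (Breuillard and Gelander, 2003, Theorem 2.4). A connected semisimple Lie group has a nonempty open set of generating pairs.

**(F3) Nearby subgroups** (Montgomery and Zippin, 1942). A closed subgroup $H$ of a compact Lie group has a neighbourhood such that every subgroup contained in it is conjugate to a subgroup of $H$.

**(F4) Commutators** (Gotô, 1949). Every element of a compact connected semisimple Lie group is a commutator.

**(F5) Goursat's lemma.** For $S,S'\in\mathcal S$, a proper closed subgroup of $S\times S'$ that projects onto both factors is the graph of an isomorphism.

**(F6) Heat kernel.** For an irreducible unitary representation $\pi$ and an orthonormal basis $(E_i)$ of the Lie algebra, $-\sum_i d\pi(E_i)^2=\lambda_\pi I$. The heat kernel is $p_t=\sum_\pi(\dim\pi)e^{-t\lambda_\pi}\operatorname{tr}\pi$. On each $S\in\mathcal S$ we have $\lambda_\pi\ge c$ for nontrivial $\pi$, and for $t\le1$,
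$$\int|g|^2p_t(g)\,dg\le Ct,\qquad p_t(e)\le Ct^{-q/2}.$$

In Lemmas 1 and 2, $S$ is a member of $\mathcal S$ or a product of two members.

**Lemma 1.** *There are finitely many proper closed subgroups $H_i$ such that a tuple fails to generate $S$ exactly when it lies in a conjugate of some $H_i$. Every generating tuple is $\gamma$-generating for some $\gamma>0$. The pairs that are not $\gamma$-generating have measure at most $C\gamma$.*

*Proof.* The closed subgroups form a compact space in the Hausdorff metric. By (F2), a subgroup close enough to $S$ contains a generating pair, so $S$ is an isolated point. The proper closed subgroups thus form a compact set, and (F3) gives the finite list. The set of non-generating tuples is then compact, which gives the second claim.

The pairs lying in a conjugate of $H_i$ form a smooth image of the compact manifold $(S\times H_i\times H_i)/H_i$. Its dimension is $\dim S+\dim H_i<2\dim S$. The $\gamma$-neighbourhood of this image therefore has measure at most $C\gamma$. ∎

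For a unitary representation $\pi$, let $M_\pi$ be the expectation of $\pi$ on one random letter. Then $0\le M_\pi\le I$ and
$$\langle(I-M_\pi)v,v\rangle=\frac1{4m}\sum_{i=1}^m\|\pi(a_i)v-v\|^2.\tag{1}$$

**Lemma 2.** *Fix a continuous function $F$ on $S^R$ and $\eta>0$. There is $C_{F,\eta}$ such that, for every $m$ and every $\gamma$-generating $a\in S^m$, independent random words $u_1,\dots,u_R$ of length at least $C_{F,\eta}\,m/\gamma^2$ satisfy*
$$\Big|\mathbb E\,F(u_1(a),\dots,u_R(a))-\int F\Big|\le\eta.$$
*Likewise, their values lie in a fixed open set with probability at least its measure minus $\eta$.*

*Proof.* Fix a nontrivial irreducible $\pi$ and a unit vector $v_0$. On a small closed tubular neighbourhood of the orbit of $v_0$, the nearest-point projection $\Pi$ onto the orbit is equivariant and Lipschitz. For $v$ in this neighbourhood let $H_v$ be the stabilizer of $\Pi v$, a proper closed subgroup. The orbit is an embedded compact manifold, so for all $g\in S$,
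$$d(g,H_v)\le C'\|\pi(g)\Pi v-\Pi v\|\le C''\|\pi(g)v-v\|.$$
Finitely many such neighbourhoods cover the unit sphere, so one constant $C_\pi$ works for all unit vectors $v$.

Some $a_i$ is at distance at least $\gamma$ from $H_v$. By (1), $\|M_\pi\|\le1-\gamma^2/(4mC_\pi^2)$. By the Peter–Weyl theorem, $F$ is within $\eta/3$ of a finite sum of products of matrix coefficients. The first claim follows by independence. For the second, approximate the indicator of the open set from below by a continuous function. ∎

**Lemma 3.** *For each $c_1>0$ there is $J$ such that, whenever $S\in\mathcal S$ and $x\in S$ has $|x|\ge c_1$, every element of $S$ has the form*
$$\prod_{i=1}^J(y_i\,x\,y_i^{-1})(y_i'\,x^{-1}\,y_i'^{-1}).\tag{2}$$

*Proof.* Fix $x\ne e$. The subspace $(I-\operatorname{Ad}x)\mathfrak s$ is nonzero. Since $\operatorname{Ad}$ is irreducible, its translates by suitable $y'_1,\dots,y'_q$ span $\mathfrak s$. At $y_i=y_i'$, the product of $q$ terms equals $e$, and its derivative in $(y_i)$ is onto.

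By the implicit function theorem, such products cover a fixed neighbourhood of $e$ for all elements near $x$. By compactness, one neighbourhood works for all $|x|\ge c_1$. A bounded power of this neighbourhood is $S$. ∎

## B The Gate

**Lemma 4.** *For every $\eta\in(0,1/10]$ there are a word $\Phi(x;g_1,\dots,g_R)$ and $r_0\in(0,1]$ with the following property. For each $S\in\mathcal S$ there are disjoint open sets $\mathrm{Pass},\mathrm{Block}\subset S^R$, each of measure at least $0.46$, such that for $|x|\le r_0$,*
$$\begin{aligned}|\Phi(x;g)|&\le(\tfrac12+\eta)|x|&&\text{for all }g,\\ |\Phi(x;g)|&\ge(\tfrac12-\eta)|x|&&\text{for }g\in\mathrm{Pass},\\ |\Phi(x;g)|&\le\eta|x|&&\text{for }g\in\mathrm{Block}.\end{aligned}$$

*Proof.* Given words $u_i$ and integers $n_i$, put
$$\Phi(x;g)=\prod_iu_i(g)\,x^{n_i}\,u_i(g)^{-1},\qquad A(g)=\sum_in_i\operatorname{Ad}u_i(g).$$
Uniformly in $g$ and $S$,
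$$\log\Phi(\exp X;g)=A(g)X+O(|X|^2).\tag{3}$$
The functions $A$, defined on the disjoint union of the spaces $S^R$, form a ring. Let $\mathcal R$ be its closure in the uniform operator norm.

*Functional calculus.* Suppose that $B\in\mathcal R$ is everywhere symmetric with spectrum in $[0,\frac12]$. We claim that $\chi(B)\in\mathcal R$ for every continuous real function $\chi$ on $[0,\frac12]$ with $\chi(0)=0$.

Extend $\chi$ continuously to $[0,1]$ with $\chi(1)=0$. Following Kantorovich (see Ferguson, 1980), consider the integer polynomial
$$\sum_{j=1}^{n-1}\Big\lfloor\chi(j/n)\tbinom nj\Big\rfloor\,t^j(1-t)^{n-j}.$$
Since $\binom nj\ge n$ in this range, it is within $1/n$ of the $n$-th Bernstein polynomial of $\chi$. These polynomials therefore converge uniformly to $\chi$, and the claim follows from the spectral theorem.

*A random scalar.* By (F1), choose $\omega=\omega(g_1,g_2)$ with $\|\operatorname{Ad}\omega-I\|\le\frac12$ on every $S$. Set
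$$B=2I-\operatorname{Ad}\omega-\operatorname{Ad}\omega^{-1}=(I-\operatorname{Ad}\omega)^{\top}(I-\operatorname{Ad}\omega),\qquad\tau=\frac{\operatorname{tr}B}{\dim S}.$$
The spectrum of $B$ lies in $[0,\frac14]$. The function $\tau$ is real analytic on the connected manifold $S^2$. It vanishes at $(e,e)$ but not identically. Its critical set is therefore null, and its law under Haar measure has a density.

Let $\chi_0:\mathbb R\to[0,\frac12]$ be continuous and $1$-periodic, equal to $0$ on $[0,0.48]$ and to $\frac12$ on $[0.5,0.98]$. By the Riemann–Lebesgue lemma, $N\tau\bmod1$ converges in law to the uniform distribution. Fix $N$ so large that $\chi(t)=\chi_0(Nt)$ satisfies, for every $S$,
$$\mathbb P(\chi(\tau)=0)\ge0.47,\qquad\mathbb P(\chi(\tau)=\tfrac12)\ge0.47.$$

*Averaging.* Put
$$\bar B=\frac1{R-2}\sum_{i=3}^R\operatorname{Ad}(g_i)\,B\,\operatorname{Ad}(g_i)^{-1}.$$
By the claim, $B/(R-2)\in\mathcal R$. Hence $\bar B\in\mathcal R$, and a second application gives $\chi(\bar B)\in\mathcal R$.

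The Haar average of the conjugates of $B$ is symmetric and commutes with the irreducible representation $\operatorname{Ad}$, so it equals $\tau I$. By the law of large numbers, $\bar B-\tau I\to0$ in probability as $R\to\infty$. Fix $R$ such that, for every $S$,
$$\mathbb P\big(\|\chi(\bar B)-\chi(\tau)I\|<\eta/4\big)\ge0.99.$$

*Conclusion.* Choose $A$ uniformly within $\eta/4$ of $\chi(\bar B)$. Then $\|A\|\le\frac12+\frac\eta4$ everywhere. The sets
$$\mathrm{Pass}=\{\|A-\tfrac12I\|<\eta/2\},\qquad\mathrm{Block}=\{\|A\|<\eta/2\}$$
are open and disjoint, and each has measure at least $0.46$. Take $r_0$ below all the injectivity radii and so small that the error in (3) is at most $\eta|X|/2$. ∎

## C Proof of Theorem 1

We identify each $S_k$ with its representative in $\mathcal S$. In this appendix $x^{(k)}$ denotes the $k$-th component of the value $x(a)$ of a word.

### C.1 Iterating the gate

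Fix $\eta\le1/10$ so small that
$$\frac{1+2\eta}{1-2\eta}\,(2\eta)^{1/100}\le\frac12,$$
and put $\nu=\frac12-\eta$. Take $\Phi$ and $r_0$ from Lemma 4. By (F1), take a nontrivial word $\omega'$ with $|\omega'|\le r_0$ on every $S\in\mathcal S$.

Let $x_0=\omega'(u_1,u_2)$, and let $x_i=\Phi(x_{i-1};u_1,\dots,u_R)$ for $i=1,\dots,n$. At each stage the $u_j$ are fresh independent random words of length $\lceil Cm/\gamma^2\rceil$. The length of $x_n$ is at most $C^{n+1}m/\gamma^2$, after enlarging $C$.

A round *passes* or *blocks* factor $k$ if $(u_1^{(k)},\dots,u_R^{(k)})$ lies in $\mathrm{Pass}$ or $\mathrm{Block}$, respectively. Lemma 2, applied to finitely many open sets, gives the following bounds with a constant $c_0\in(0,r_0]$.

- For each $k$, $|x_0^{(k)}|\ge c_0$ with probability at least $c_0$.
- A round passes a given factor with probability at least $0.45$.
- A round blocks at least one of two given factors with probability at least $0.7$. Indeed, the Haar measure of this event is at least $1-0.54^2>0.708$.

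Let $E_k$ be the event that $|x_0^{(k)}|\ge c_0$ and every round passes $k$. Then
$$\mathbb P(E_k)\ge c_0\,0.45^n,\qquad\text{and on }E_k,\quad c_0\nu^n\le|x_n^{(k)}|\le r_0\,0.6^n.\tag{4}$$

Call a factor *dead* if at least $n/100$ rounds block it, and *alive* otherwise. On $E_k$, factor $k$ is alive. If $j$ is dead, then
$$|x_n^{(j)}|\le(\tfrac12+\eta)^n(2\eta)^{n/100}\le2^{-n}\nu^n.\tag{5}$$

For $j\ne k$, let $V$ count the rounds that block $j$ or $k$. The rounds are independent, so $\mathbb E\,10^{-V}\le0.37^n$. If both factors are alive, then $V<n/50$. Markov's inequality gives
$$\mathbb P(j\text{ and }k\text{ are both alive})\le(10^{1/50}\cdot0.37)^n\le0.4^n.\tag{6}$$

### C.2 Mixing on the whole product

**Proposition 1.** *Under Assumption 1, there is $T_0=\mathrm{poly}(m,K,1/\gamma,1/\varepsilon)$ such that a random word $u$ of any length $T\ge T_0$ satisfies $|\mathbb E\,F(u(a))-\int F|\le\varepsilon$ for every $1$-Lipschitz function $F$ on $\bar G$.*

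*Proof.* Let $\Lambda\ge1$. We first bound $\|M_\pi\|$ for a nontrivial irreducible representation $\pi$ of $\bar G$ with $\lambda_\pi\le\Lambda$. Write $\|\cdot\|_2$ for the Euclidean norm on $\bigoplus_k\mathfrak s_k$, so that $\|d\pi(Y)\|\le\sqrt\Lambda\,\|Y\|_2$. Choose $k$ such that $\pi$ is nontrivial on $S_k$, and fix a unit vector $v$.

Take $n=\lceil C\log(2K\Lambda)\rceil$ with $C$ large. Then $c_0\,0.45^n>K\,0.4^n$, so some outcome lies in $E_k$ and has all other factors dead. By (4) and (5), its word $x=x_n$ has value $\exp(X+X')$, where
$$X\in\mathfrak s_k,\qquad c_0\nu^n\le|X|\le0.6^n,\qquad\|X'\|_2\le\sqrt K\,2^{-n}|X|/c_0.$$

By (F6), the positive semidefinite form $Y\mapsto\|d\pi(Y)v\|^2$ on $\mathfrak s_k$ has trace at least $c$. For Haar-random $y$, the second moment matrix of $\operatorname{Ad}(y)X$ is $|X|^2I/\dim S_k$. Apply Lemma 2 to the entries of $\operatorname{Ad}\otimes\operatorname{Ad}$. For a random word $y$ of length $\lceil Cm/\gamma^2\rceil$, this matrix is then at least $|X|^2I/(2q)$. Hence some such word satisfies $\|d\pi(\operatorname{Ad}(y)X)v\|\ge c|X|$.

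For a skew-Hermitian matrix $H$ we have $\|e^H-I-H\|\le\|H\|^2/2$. Therefore
$$\|\pi(yxy^{-1})v-v\|\ge c|X|-\sqrt\Lambda\,\|X'\|_2-\tfrac12\Lambda\|X+X'\|_2^2\ge\tfrac c2|X|,$$
by the choice of $n$. Both $1/|X|$ and the length of $yxy^{-1}$ are $\mathrm{poly}(m,K,1/\gamma,\Lambda)$. By the triangle inequality, some action moves $v$ by an inverse polynomial amount. Equation (1) gives
$$\|M_\pi\|\le1-\sigma,\qquad1/\sigma=\mathrm{poly}(m,K,1/\gamma,\Lambda).$$

Now let $\mu$ be the law of $u(a)$, and let $p_t$ be the heat kernel of $\bar G$, which is the product of those of the factors. By (F6), replacing $\mu$ by $\mu*p_t$ changes the expectation of $F$ by at most $\sqrt{CKt}$. Choose $t=c\varepsilon^2/K$ to make this at most $\varepsilon/2$. Plancherel's formula, split at $\lambda_\pi=\Lambda$, gives
$$\|\mu*p_t-1\|_{L^2}^2=\sum_{\pi\ne1}(\dim\pi)e^{-2t\lambda_\pi}\|(M_\pi)^T\|_{\mathrm{HS}}^2\le(e^{-2\sigma T}+e^{-t\Lambda})\,p_t(e).$$
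Here $p_t(e)\le(Ct^{-q/2})^K$, whose logarithm is polynomial. A polynomial choice of $\Lambda$, and then of $T_0$, makes the right side at most $c\varepsilon^2$. Since $|F-F(e)|\le C$, the Cauchy–Schwarz inequality completes the proof. ∎

Apply Proposition 1 to a bump function. It shows that the $k$-th component of a random word of polynomial length lies in any given ball of radius $\varepsilon$ with probability at least $c\varepsilon^q$.

### C.3 The set of words

Take $J$ from Lemma 3 with $c_1=c_0/2$. Let $n=\lceil C\log(2K/(\varepsilon\delta))\rceil$ with $C$ large, and draw
$$N=\lceil c_0^{-1}\,0.45^{-n}\ln(3K/\delta)\rceil$$
independent copies of $x_n$. By (4), with probability at least $1-\delta/3$, each $E_k$ occurs in some copy. By (6), the probability that some copy has two living factors is at most
$$NK^2\,0.4^n\le CK^2\ln(3K/\delta)\,(8/9)^n\le\delta/3.$$
Assume from now on that neither failure occurs.

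Let $P_0$ consist of the powers $x_n^t$ of all copies, for integers $1\le t\le\nu^{-n}$. By (5), each word in $P_0$ has size at most $2^{-n}$ in all factors but one.

In a copy where $E_k$ occurs, (4) shows that some $t$ in this range has $t|x_n^{(k)}|\ge c_0/2$. For the least such $t$ we also have $t|x_n^{(k)}|\le r_0$, which is below the injectivity radius. Thus $P_0$ contains a word $x$ with $|x^{(k)}|\ge c_0/2$.

For each $x\in P_0$, put into $P$ polynomially many products (2), where the $y_i,y_i'$ are fresh random words of polynomial length. Such a product has size at most $2J\,2^{-n}\le\varepsilon$ in each dead factor. This proves the first claim.

For the second, take $x\in P_0$ with $|x^{(k)}|\ge c_0/2$, and a point of an $\varepsilon/2$-net of $S_k$. Lemma 3 writes this point in the form (2). With probability at least $(c\varepsilon^q)^{2J}$, the $k$-th components of all the random conjugators are within $\varepsilon/(8J)$ of the required ones. The product is then within $\varepsilon/2$ of the point in factor $k$. The nets have at most $CK\varepsilon^{-q}$ points in total, so polynomially many draws reach all of them, except with probability $\delta/3$. ∎

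## D Discovery Algorithm and Proof of Theorem 2

Sections D.1 to D.3 treat $m=3$, and Section D.4 reduces the general case to it. We may assume $\varepsilon\le\gamma/10$.

### D.1 The commutator experiment

A commutator in $G$ depends only on the images of its arguments in $\bar G$. We can therefore define
$$B(u,x)=b([u,x]\cdot w_0),\qquad u,x\in\bar G.$$
Replacing either argument by its left translate by $\exp X$ multiplies the commutator on the left by two conjugates of $\exp(\pm X)$. By Assumption 2, each coordinate $B_i$ is $2L$-Lipschitz in each argument.

Fix $k$. By (F4), the element of $\exp\mathfrak s_k$ in Assumption 2 equals $[u_*,x_*]$ for some $u_*,x_*\in S_k$. The other factors commute with $\exp\mathfrak s_k$, so $B(u,x_*)$ depends only on the $k$-th component of $u$. For some coordinate $i$, the function $\varphi=B_i(\cdot,x_*)$ on $S_k$ has $|\varphi(u_*)-\varphi(e)|\ge\kappa$. Hence some $s_*\in S_k$ satisfies
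$$\Big|\varphi(s_*)-\int\varphi\Big|\ge\kappa/2.\tag{7}$$

### D.2 Algorithm

Put $r_1=\kappa/(16L)$. For $s\in S\in\mathcal S$, define
$$\beta_s(g)=\max\big(0,1-d(g,s)/r_1\big),\qquad\psi_s=\beta_s-\int\beta_s,\qquad\theta=\frac\kappa{16}\min_{S\in\mathcal S}\int\beta_e.$$
Then $\theta\ge c\kappa r_1^q$. Apply Proposition 1 with $K+1$ factors and with $\varepsilon/2$ in place of $\gamma$. It gives a polynomial length $T$ at which every $(2L+1/r_1)$-Lipschitz function is integrated with error at most $\theta/4$. Put $\xi=\min(\varepsilon,\theta r_1/T)$.

1. Draw $P$ from Theorem 1, with accuracy $\theta/(4L)$ and failure probability $\delta/2$.
2. For each $x\in P$, repeat the following. Draw a random word $u$ of length $T$, execute $[u,x]$, record $(u,o)$, and execute $[u,x]^{-1}$. Each repetition starts and ends at $w_0$.
3. For each $S\in\mathcal S$ and each $\alpha$ in a $\xi$-net of $S^3$, compute within $\gamma/8$ the distance from $\alpha$ to the non-generating tuples. Keep the candidate if the computed value is at least $3\gamma/4$.
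4. For each kept candidate, probe $x$, sensor coordinate $i$, and $s$ in an $r_1$-net of $S$, average $o_i\,\psi_s(u(\alpha))$ over the records of $x$. Accept the candidate if one of its averages has absolute value at least $\theta$.
5. Cluster the accepted candidates by their distance up to isomorphism, and output one from each cluster.

All nets lie in groups of bounded dimension and have polynomial size. Step 3 is a search over nets of $S$ and of the subgroups in Lemma 1. Step 5 is a search over a net of the compact group $\operatorname{Aut}(S)$.

Given $P$, the averages in step 4 estimate the *scores*
$$\mathbb E_u\big[B_i(u(a),x(a))\,\psi_s(u(\alpha))\big].\tag{8}$$
Their number $N_{\mathrm{sc}}$ is $D$ times a polynomial. By the Azuma–Hoeffding inequality, $C\theta^{-2}\log(4N_{\mathrm{sc}}/\delta)$ repetitions per probe make all estimates accurate to $\theta/2$, except with probability $\delta/2$. This gives the claimed number of steps and running time. Assume that $P$ has both properties of Theorem 1 and that all estimates are accurate.

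### D.3 Correctness

*Every factor is found.* Fix $k$, and take $x_*,i,\varphi,s_*$ from Section D.1. Choose a net point $s$ within $r_1$ of $s_*$. On the support of $\beta_s$, the function $\varphi$ differs from $\varphi(s_*)$ by at most $4Lr_1=\kappa/4$. By (7),
$$\Big|\int\varphi\,\psi_s\Big|=\Big|\int\Big(\varphi-\int\varphi\Big)\beta_s\Big|\ge\frac\kappa4\int\beta_s\ge4\theta.$$

Choose $x\in P$ with value within $\theta/(4L)$ of $x_*$, and a net tuple $\alpha$ within $\xi$ of $a^{(k)}$. This tuple is $(9\gamma/10)$-generating, so it is kept.

In (8), replacing $x(a)$ by $x_*$ costs at most $\theta/2$. Replacing $\alpha$ by $a^{(k)}$ costs at most $T\xi/r_1\le\theta$. Replacing $u(a)$ by a Haar element costs at most $\theta/4$. The score therefore exceeds $2\theta$ in absolute value, and $\alpha$ is accepted.

*No spurious factor is found.* Let $(S,\alpha)$ be a kept candidate with $d(\sigma(a^{(k)}),\alpha)>\varepsilon$ for all $k$ and all isomorphisms $\sigma:S_k\to S$. Being kept, $\alpha$ is $(\gamma/2)$-generating.

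We claim that each $(a^{(k)},\alpha)$ is $(\varepsilon/2)$-generating in $S_k\times S$. Let $(a',\alpha')$ be a perturbation of size less than $\varepsilon/2$. Both $a'$ and $\alpha'$ are generating. If the joint tuple were not, (F5) would give an isomorphism with $\alpha'=\sigma(a')$. Then $d(\sigma(a^{(k)}),\alpha)<\varepsilon$, a contradiction.

Proposition 1 thus applies to $(a,\alpha)$ in $\bar G\times S$. The integrand in (8) has Haar integral zero on this product, because $\int\psi_s=0$. Every score of $\alpha$ has absolute value at most $\theta/4$, and $\alpha$ is rejected.

*Clustering.* For $j\ne k$ and any isomorphism $\sigma:S_j\to S_k$, the tuple $(a^{(j)},\sigma(a^{(j)}))$ is not generating. Assumption 1 gives
$$d(\sigma(a^{(j)}),a^{(k)})\ge\gamma.\tag{9}$$
Up to isomorphism, two accepted candidates are therefore within $2\varepsilon$ if they come from the same factor, and at least $8\varepsilon$ apart otherwise. Step 5 outputs exactly one candidate per factor.

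### D.4 Any number of actions

Put $\gamma'=c\delta/K^2$, and draw two independent random words $y_1,y_2$, long enough for Proposition 1 to give accuracy $\gamma'^2$.

For one factor or a pair of factors, let $\Delta$ be the distance to the set of non-generating pairs. The function $\min(1,\max(0,2-\Delta/\gamma'))$ is $(1/\gamma')$-Lipschitz, and its integral is at most $C\gamma'$ by Lemma 1. Replacing $y_1$ and $y_2$ by Haar elements one at a time changes its expectation by at most $2\gamma'$. By a union bound, $y=(y_1,y_2)$ satisfies Assumption 1 with parameter $\gamma'$, except with probability $\delta/2$.

By Proposition 1, for a polynomial $T'$, the words of length at most $T'$ in $y^{(k)}$ are $(\varepsilon/4)$-dense in $S_k$. Put $\varepsilon'=\min(\gamma'/10,\varepsilon/(12T'))$. For each $i\le m$, run the algorithm above on the three composite actions $(y_1,y_2,a_i)$, with accuracy $\varepsilon'$ and failure probability $\delta/(2m)$. It remains to put the outputs in common coordinates.

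Fix a factor $k$. The first run provides a pair $\hat y$ within $\varepsilon'$ of $\sigma(y^{(k)})$, for some isomorphism $\sigma$. Run $i$ provides a triple $(\hat y',\hat g)$ within $\varepsilon'$ of $\sigma'(y^{(k)},a_i^{(k)})$, for some isomorphism $\sigma'$.

A search over a net finds an automorphism $\tau$ with $d(\tau\hat y',\hat y)\le3\varepsilon'$. By (9), applied to $y$, no other output of run $i$ admits such an automorphism. Set $\hat a_i^{(k)}=\tau\hat g$.

The isomorphisms $\tau\sigma'$ and $\sigma$ differ by at most $5\varepsilon'$ on $y^{(k)}$. They therefore differ by at most $5T'\varepsilon'+\varepsilon/2$ on all of $S_k$. Hence
$$d\big(\hat a_i^{(k)},\sigma(a_i^{(k)})\big)\le\varepsilon'+5T'\varepsilon'+\varepsilon/2\le\varepsilon.$$
The isomorphism $\sigma$ does not depend on $i$. The total cost is polynomial, and no choice of action depended on an observation. ∎

## E Proofs of Theorem 3 and Corollary 2

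### E.1 The observation map

Let $Y=S/\langle\zeta\rangle$ with the quotient metric, and write $\bar s$ for the image of $s\in S$. Fix a smooth embedding $\iota$ of $Y$ in a unit cube. Choose $r\le1$ such that distinct powers of $\zeta$ are more than $10r$ apart. Choose $y_1,\dots,y_n\in S$ such that the open balls of radius $r$ around the $\bar y_j$ cover $Y$. Fix $nK+1$ distinct radii $t\in[r,2r]$.

For $g\in S^K$ and each radius $t$, define three objects.

- The *cell* $j_t(g)\in\{1,\dots,n\}^K$ has as its $k$-th entry the least $j$ with $d(\bar g_k,\bar y_j)<t$.
- The *sheet* $e_t(g)\in\mathbb F_p^K$ has as its $k$-th entry the unique $l$ with $d(g_k,\zeta^ly_j)<t$, for that same $j$.
- The *margin* is $\mu_t(g)=\min\big(r,\ \min_{k,j}|d(\bar g_k,\bar y_j)-t|\big)$.

For each radius $t$ and cell $j$, draw an independent uniform bijection $\lambda_{t,j}:\mathbb F_p^K\to\{0,\frac1p,\dots,\frac{p-1}p\}^K$. Its values are the *labels* of the sheets. Let $b(g)$ consist of $\iota(\bar g_1),\dots,\iota(\bar g_K)$ and the blocks
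$$\mu_t(g)\,\lambda_{t,j_t(g)}(e_t(g)),$$
one for each $t$. Then $D=O(K^2)$.

*The map is injective.* The first coordinates determine $\bar g$, and hence all cells and margins. At most $nK$ radii have margin zero. Any other radius reveals the sheet, which together with $\bar g$ determines $g$.

*The map is Lipschitz.* The margin is $1$-Lipschitz. If $d(g,g')$ is smaller than the margin of $g$ or of $g'$, the two points have the same cell and sheet, and the block changes by at most $d(g,g')$. Otherwise both blocks lie in $[0,d(g,g')]^K$.

Assumption 2 now holds because $\iota$ detects every simple factor. For each simple factor, and each pair of them, the ordinary actions include a generating tuple from a finite list independent of $K$. Lemma 1 then gives Assumption 1.

### E.2 Counting collisions

We may assume $(N+1)^2\le p^K$. Since $\zeta^v$ is central, the state at time $i$ is $g_i\zeta^{n_iv}$, where $g_i\in S^K$ and $n_i\in\mathbb F_p$ are determined by the actions taken. Its cells and margins are those of $g_i$. Its sheet at radius $t$ is $e_t(g_i)+n_iv$.

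Run the agent against a simulator that does not know $v$. The simulator treats the pair $(e_t(g_i),n_i)$ as a *formal sheet*. For each radius and cell, it gives each new formal sheet a uniformly random unused label. The simulated run is independent of $v$, so its output equals $v$ with probability $p^{-K}$.

For fixed $v$, the real and simulated runs can be coupled to agree unless the simulated run has a *collision*. This means two times $i,i'$ and a radius $t$ with equal cells, different formal sheets and equal true sheets. In that case $n_i\ne n_{i'}$ and
$$(n_{i'}-n_i)\,v=e_t(g_i)-e_t(g_{i'}).$$
The right side is a vector $l$ with $d(g_i,\zeta^lg_{i'})<4r$. There is at most one such vector, and it does not depend on $t$. Each pair of times thus collides for at most one value of $v$. The success probability is at most
$$\Big(1+\tbinom{N+1}2\Big)p^{-K}\le(N+1)^2p^{-K}.$$
This proves Theorem 3. ∎

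### E.3 The dichotomy

If $Z(S)$ is trivial, then $S^K$ is a product of simple groups of bounded dimension with trivial centre, and Theorem 2 applies.

Otherwise $Z(S)$ contains an element $\zeta$ of prime order $p$, and we use the worlds of Theorem 3. It suffices to show that, for a small fixed $\varepsilon$, no output is correct for two different values of $v$.

Suppose that an output is correct for $v$ and $v'$. Then some isometric automorphism $\tau$ of $S^K$ moves each ordinary action by at most $2\varepsilon$, and $d(\tau\zeta^v,\zeta^{v'})\le2\varepsilon$.

The group $Z(S)$ has finitely many elements of order dividing $p$. Let $\Delta_0$ be the least distance between two of them. Some fixed word of length $\ell\ge1$ in the generators of $S$ is within $\Delta_0/4$ of $\zeta$. Hence $\tau$ moves the copy of $\zeta$ in each coordinate by at most $\Delta_0/2+2\ell\varepsilon$, which is less than $\Delta_0$ when $\varepsilon<\Delta_0/(4\ell)$.

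The image of this copy is central of order $p$, so $\tau$ fixes it. Thus $\tau\zeta^v=\zeta^v$, and $d(\zeta^v,\zeta^{v'})<\Delta_0$ forces $v=v'$. A correct output therefore determines $v$, and Theorem 3 shows that success with probability $2/3$ takes $\Omega(p^{K/2})$ steps. ∎
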